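\documentclass[a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\mini}{minimize}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Sharp bounds on constraint violations in infeasible convex optimization via hierarchically optimal shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $p$ blocks of equality constraints of a convex problem are inconsistent, the conflict can be resolved either by ranking the blocks or by weighting them. Rankings are limits of weightings, and we ask whether they are also the worst case. Let $W$ be the largest factor, over all right-hand sides, by which a weighting can inflate the least constraint violation. Let $H_\ell$ be the corresponding factor for hierarchically optimal shifts with at most $\ell$ priority classes. Under a closedness assumption only, we prove that $W\le H_2^{p-1}$ and $W\le H_3^{\lfloor p/2\rfloor}$ on every convex domain and in every dimension. Thus, a ranking is exactly the worst case for up to three blocks. Both exponents are optimal, and the second cannot be lowered by admitting more classes. In particular, with four or more blocks, a weighting can be arbitrarily worse than every ranking. In contrast, if each block is a single equation, then $W=H_2$ for every $p$. This extends a classical identity for weighted least squares from subspaces to convex sets.
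\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{P}
\mini_{x\in\R^n}\ f(x)\qquad\text{subject to}\quad A_ix-b_i=0\quad(i=1,\dots,p),\tag{P}
\end{equation}
where $f\colon\R^n\to\R\cup\{+\infty\}$ is proper and convex, $A_i\in\R^{m_i\times n}$, and $b_i\in\R^{m_i}$. We call each group $A_ix-b_i=0$ a \emph{block}. The blocks may contradict one another or the condition $x\in\dom f$.

An infeasible problem can be repaired by a \emph{shift} $s=(s_1,\dots,s_p)$ that makes the equations $A_ix-b_i+s_i=0$ solvable in $\dom f$. The augmented Lagrangian method selects the shift of least norm~\cite{ACT,CG,DZ}. If the blocks are rescaled, it therefore selects the \emph{weighted shift}, which minimizes $\sum_i\sigma_i\|s_i\|^2$ for some positive weights $\sigma_i$. For two blocks, Yamakawa, Yamanaka, and Yamashita~\cite{YYY} studied the \emph{hierarchically optimal shift}, which minimizes first $\|s_1\|$ and then $\|s_2\|$. They proved that it is the limit of the weighted shifts as $\sigma_1/\sigma_2\to\infty$, and they based an algorithm on this fact. A related method with two penalty sequences appears in~\cite{ACS}.

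The proof of~\cite[Lemma~4]{YYY} contains a further piece of information: the violation of the second block never exceeds its limiting value. Hence, for two blocks, no compromise is harder on a block than giving the other block absolute priority. This suggests the following question.
\begin{quote}
\emph{Suppose that every way of ranking the blocks leads to a moderate violation. How large can the violation be when the blocks are weighted instead?}
\end{quote}
To make it precise, we divide the norm of a shift by the least possible norm and take the supremum over $b$. Let $W$ be the resulting factor for weighted shifts, and let $H_\ell$ be the factor for hierarchically optimal shifts with at most $\ell$ priority classes. Then $H_2\le H_3\le\dots\le W$, and we ask for inequalities in the other direction.

The answer is classical when $\dom f=\R^n$ and each block has one row. In that case, $W$ is the condition number $\bar\chi$ of Dikin~\cite{Di}, Stewart~\cite{St}, and Todd~\cite{To}, which governs the layered least squares method of Vavasis and Ye~\cite{VY}. The results of Ben-Tal and Teboulle~\cite{BT}, and those of Stewart~\cite{St} and O'Leary~\cite{OL}, give $W=H_2$ in our terminology. For larger blocks, $W$ is still finite; see also Forsgren and Sporre~\cite{FS} for more general weight matrices. However, the bounds obtained by splitting blocks into rows can be arbitrarily pessimistic. For example, let $A_1$ be the identity of $\R^2$ and let $A_2$ be a rotation by an angle $\vartheta$. Then $W=\sqrt2$, whereas $\bar\chi\to\infty$ as $\vartheta\downarrow0$.

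In multiobjective optimization, on the other hand, it is well known that lexicographic optima determine the range of the Pareto set for two objectives but not for three~\cite{ET}. That observation concerns a single instance, that is, a fixed $b$. We are not aware of earlier bounds on $W$ in terms of $H_\ell$ for general blocks or for general convex domains.

We answer the question as follows.
\begin{itemize}
\item First, we prove that
\[
W\le H_2^{\,p-1},\qquad W\le H_3^{\lfloor p/2\rfloor}
\]
on every convex domain satisfying a closedness assumption (Theorem~\ref{thm:main}). In particular, $W=H_p$ for $p\le3$. If each block has one row, then $W=H_2$ for every $p$ (Theorem~\ref{thm:rows}).
\item Second, we show that both exponents are optimal, already for $\dom f=\R^n$ and blocks with at most three rows. The exponent $\lfloor p/2\rfloor$ remains optimal when $H_3$ is replaced by $H_p$ (Theorems~\ref{thm:two} and~\ref{thm:all}). Thus, a third priority class roughly halves the exponent, and no further class lowers it.
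\end{itemize}

Section~2 defines the shifts and the factors $W$ and $H_\ell$. Section~3 proves the upper bounds and their sharpness. Section~4 gives a small example showing why the supremum over $b$ is needed, and Section~5 concludes.

\subsection*{Notation}
We write $[k]\coloneqq\{1,\dots,k\}$ and $m\coloneqq m_1+\dots+m_p$. The matrix $A\in\R^{m\times n}$ and the vector $b\in\R^m$ are obtained by stacking the blocks. For $s\in\R^m$, its $i$th block is $s_i$. For $I\subset[p]$, the vector $s_I\in\R^m$ agrees with $s$ on the blocks in $I$ and is zero elsewhere. Norms are Euclidean, $e$ is the all-ones vector, $E$ is the identity matrix, and $t_+\coloneqq\max\{t,0\}$. For a closed convex set $Y$, we write $\mathcal P_Y$ for the projection onto $Y$ and $\cN_Y(y)$ for the normal cone at $y$.

\section{Shifts for problems with several constraint blocks}
In this section, we extend the two kinds of shifts in~\cite{YYY} to $p$ blocks. We then introduce the factors to be compared.

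\subsection{Hierarchically optimal shifts and weighted shifts}
Let $Y\coloneqq A(\dom f)$. The set of feasible shifts and the least violation are
\[
\cS(b)\coloneqq b-Y,\qquad d(b)\coloneqq\dist(b,Y),
\]
respectively. The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The set $Y$ differs from $\R^m$, and $\{y_I\colon y\in Y\}$ is closed for every $I\subset[p]$.
\end{assumption}

\begin{remark}
The first condition says that some right-hand side is infeasible. The second ensures that the shifts below exist, and it holds whenever $\dom f$ is polyhedral or compact. We impose no constraint qualification.
\end{remark}

A \emph{hierarchy with $\ell$ classes} is an ordered partition $\cI=(I_1,\dots,I_\ell)$ of $[p]$, where empty classes are allowed. We define
\[
\cS^0\coloneqq\cS(b),\qquad \cS^k\coloneqq\argmin\{\|s_{I_k}\|\colon s\in\cS^{k-1}\}\quad(k\in[\ell]).
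\]
By induction, $\cS^k$ is nonempty and is obtained from $\cS(b)$ by fixing the blocks in $I_1\cup\dots\cup I_k$. Indeed, the values of $s_{I_k}$ available at step $k$ form a slice of a set that is closed and convex by Assumption~\ref{ass}. Hence $\cS^\ell$ consists of one point $s^*(\cI,b)$, the \emph{hierarchically optimal shift}.

For positive weights $\sigma=(\sigma_1,\dots,\sigma_p)$, the \emph{weighted shift} $\bar s(\sigma,b)$ is the unique solution of the infeasibility control problem
\begin{equation}\label{R}
\mini_{s\in\R^m}\ \sum_{i=1}^p\sigma_i\|s_i\|^2\qquad\text{subject to}\quad s\in\cS(b).\tag{$\mathrm R_\sigma$}
\end{equation}
For $p=2$, it is the approximate hierarchically optimal shift of~\cite{YYY}. A vector $s$ equals $\bar s(\sigma,b)$ if and only if
\begin{equation}\label{opt}
y\coloneqq b-s\in Y,\qquad u\coloneqq(\sigma_1s_1,\dots,\sigma_ps_p)\in\cN_Y(y).
\end{equation}

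Finally, we call $s^\circ\in\cS(b)$ \emph{undominated} if no other $s\in\cS(b)$ satisfies $\|s_i\|\le\|s^\circ_i\|$ for all $i$. Both kinds of shifts are undominated. Item~(a) below iterates~\cite[Theorem~1]{YYY}, and item~(b) is a version of the Arrow--Barankin--Blackwell theorem~\cite{ABB}. We include the short proofs.

\begin{lemma}\label{lem:limit}
Let $b\in\R^m$. Then, the following statements hold:
\begin{itemize}
\item[(a)] For each hierarchy $\cI$, the shift $s^*(\cI,b)$ is the limit of a sequence $\{\bar s(\sigma^{(j)},b)\}$ in which blocks of the same class have equal weights, and the weight of each class divided by that of any later class tends to infinity.
\item[(b)] Every undominated $s^\circ\in\cS(b)$ is a limit of weighted shifts with the same $b$.
\end{itemize}
\end{lemma}
\begin{proof}
For item~(a), give the class $I_k$ the weight $t_k>0$. Let $s^k$ be the unique minimizer of $g_k(s)\coloneqq\sum_{j>k}t_j\|s_{I_j}\|^2$ over $\cS^k$. Then $s^0$ is a weighted shift, $s^\ell=s^*(\cI,b)$, and $s^k$ depends only on $t_{k+1},\dots,t_\ell$. From $g_{k-1}(s^{k-1})\le g_{k-1}(s^k)$ and $\|s^{k-1}_{I_k}\|\ge\|s^k_{I_k}\|$, we obtain
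\[
g_k(s^{k-1})\le g_k(s^k),\qquad \|s^{k-1}_{I_k}\|^2\le\|s^k_{I_k}\|^2+g_k(s^k)/t_k .
\]
As $t_k\to\infty$, the points $s^{k-1}$ thus stay bounded, and each accumulation point lies in $\cS^k$ and minimizes $g_k$ there. Hence $s^{k-1}\to s^k$. It remains to choose $t_\ell,t_{\ell-1},\dots,t_1$ sufficiently large, in this order.

For item~(b), let $s^\varepsilon$ minimize $\sum_i(\|s_i\|^2-\|s_i^\circ\|^2)_+^2+\varepsilon\|s\|^2$ over $\cS(b)$, where $\varepsilon>0$. The optimality condition is~\eqref{opt} with $\sigma_i=\varepsilon+2(\|s_i^\varepsilon\|^2-\|s_i^\circ\|^2)_+$, so $s^\varepsilon$ is a weighted shift. The minimum value is at most $\varepsilon\|s^\circ\|^2$. Therefore $\|s^\varepsilon\|\le\|s^\circ\|$, and any accumulation point $s$ as $\varepsilon\downarrow0$ satisfies $\|s_i\|\le\|s_i^\circ\|$ for all $i$. This forces $s=s^\circ$.
\end{proof}

\subsection{Worst-case violation factors}
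We define
\[
W\coloneqq\sup_{b\notin Y}\ \sup_{\sigma}\frac{\|\bar s(\sigma,b)\|}{d(b)},\qquad
H_\ell\coloneqq\sup_{b\notin Y}\ \max_{\cI=(I_1,\dots,I_\ell)}\frac{\|s^*(\cI,b)\|}{d(b)},
\]
where the value $+\infty$ is allowed. For $b\in Y$, all these shifts vanish. Lemma~\ref{lem:limit} gives
\begin{equation}\label{chain}
1=H_1\le H_2\le\dots\le H_p\le W .
\end{equation}
It also shows that $W$ is the worst factor over \emph{all} undominated shifts. Thus, a bound on $W$ applies to every rule that minimizes a strictly increasing function of the block violations.

\begin{remark}\label{rem:poly}
If $Y$ is a polyhedron, then $H_2<\infty$. Indeed, by Hoffman's bound~\cite{Ho}, there is $\theta$ such that, for all $I$ and all $y,y'\in Y$, some $y''\in Y$ satisfies $y''_I=y'_I$ and $\|y''-y\|\le\theta\|y'_I-y_I\|$. Take $y=\mathcal P_Y(b)$ and $y'=b-s^*((I,J),b)$. Since $y'_I$ is the projection of $b_I$ onto a convex set containing $y_I$, we have $\|y'_I-y_I\|\le d(b)$. Hence $\|b-y'\|\le\|b-y''\|\le(1+\theta)d(b)$.
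\end{remark}

\begin{remark}\label{rem:sub}
If $Y$ is a subspace, replacing $b$ by its projection onto $Y^\perp$ does not change $\cS(b)$. We may therefore assume that $d(b)=\|b\|$ when proving upper bounds. Moreover, $H_\ell$ is then the maximum of at most $\ell^p$ matrix norms.
\end{remark}

\section{Bounds on weighted shifts and their sharpness}
We first treat blocks of arbitrary size and then blocks with one row. The last subsection constructs systems showing that the exponents are optimal.

\subsection{Blocks of arbitrary size}
The proof removes the blocks in order of decreasing weight. Each use of a hierarchy with $\ell\in\{2,3\}$ classes removes $\ell-1$ blocks. The following comparison of angles ensures that no constant is lost in this process.

\begin{lemma}\label{lem:angle}
Let $\Gamma\ge1$ and $r,s,z\in\R^m$. Suppose that
\[
\|r\|\le\|s\|,\qquad (s-r)^\top z\le0,\qquad \|tr\|\le\Gamma\|tr-z\|\quad\forall t>0 .
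\]
Then, $\|s\|\le\Gamma\|s-z\|$.
\end{lemma}
\begin{proof}
If $s^\top z\le0$, then $\|s-z\|\ge\|s\|$. Otherwise, $0<s^\top z\le r^\top z$. Taking $t=\|z\|^2/r^\top z$ gives $\|r\|^2\le\Gamma^2(\|r\|^2-(r^\top z)^2/\|z\|^2)$. It follows that
\[
\frac{(s^\top z)^2}{\|z\|^2}\le\frac{(r^\top z)^2}{\|z\|^2}\le(1-\Gamma^{-2})\|r\|^2\le(1-\Gamma^{-2})\|s\|^2 .
\]
Therefore, $\|s-z\|^2\ge\|s\|^2-(s^\top z)^2/\|z\|^2\ge\Gamma^{-2}\|s\|^2$.
\end{proof}

In the next lemma, $\tau_i$ plays the role of $1/\sigma_i$, so the first $k$ blocks have infinite weight.

\begin{lemma}\label{lem:peel}
Let $\ell\in\{2,3\}$, and suppose that $H_\ell<\infty$. Let $y\in Y$, $u\in\cN_Y(y)$, $k\in[p]$, and
\[
s=(\tau_1u_1,\dots,\tau_pu_p),\qquad 0=\tau_1=\dots=\tau_k\le\tau_{k+1}\le\dots\le\tau_p .
\]
Then, $\|s\|\le H_\ell^{\,q}\,d(y+s)$, where $q\coloneqq\lceil(p-k)/(\ell-1)\rceil$.
\end{lemma}
\begin{proof}
We use induction on $q$. If $q=0$, then $s=0$. Let $q\ge1$, and define
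\[
j\coloneqq\min\{k+\ell-1,p\},\qquad r_i\coloneqq(\tau_i-\tau_j)_+u_i\quad(i\in[p]).
\]
Clearly $\|r\|\le\|s\|$. For each $t>0$, the induction hypothesis applies to $tr$ with $j$ in place of $k$. Hence
\begin{equation}\label{ind}
\|tr\|\le H_\ell^{\,q-1}d(y+tr)\le H_\ell^{\,q-1}\|tr-z\|\qquad\forall z\in Y-y .
\end{equation}

Now, consider the hierarchy
\[
\cI\coloneqq\begin{cases}([k],\,[p]\setminus[k])&\text{if }\ell=2,\\ ([k],\,\{k+1\},\,[p]\setminus[k+1])&\text{if }\ell=3.\end{cases}
\]
Put $s^*\coloneqq s^*(\cI,y+s)$ and $z\coloneqq s-s^*$. Then $z\in Y-y$, and so $u^\top z\le0$. Since $s$ belongs to $\cS(y+s)$ and vanishes on $[k]$, the vectors $s^*$ and $z$ also vanish on $[k]$. Using $(s-r)_i=\min\{\tau_i,\tau_j\}u_i$ and $j\le k+2$, we obtain
\begin{equation}\label{head}
(s-r)^\top z=\tau_j\,u^\top z-(\tau_j-\tau_{k+1})\,u_{k+1}^\top z_{k+1}.
\end{equation}
If $j=k+1$, the last term is zero. If $j=k+2$, then $\ell=3$, and the definition of $s^*$ gives $\|s_{k+1}-z_{k+1}\|\le\|s_{k+1}\|$. This inequality reads $\|z_{k+1}\|^2\le2\tau_{k+1}u_{k+1}^\top z_{k+1}$, so either $z_{k+1}=0$ or $u_{k+1}^\top z_{k+1}>0$. In every case, the right-hand side of~\eqref{head} is nonpositive.

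By~\eqref{ind} and Lemma~\ref{lem:angle}, we conclude that $\|s\|\le H_\ell^{\,q-1}\|s^*\|\le H_\ell^{\,q}\,d(y+s)$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, we have
\[
W\le H_2^{\,p-1},\qquad W\le H_3^{\lfloor p/2\rfloor}.
\]
In particular, $W=H_p$ if $p\le3$. For every $p$, the factor $W$ is finite if and only if $H_2$ is finite.
\end{theorem}
\begin{proof}
Let $\ell\in\{2,3\}$ and $q\coloneqq\lceil(p-1)/(\ell-1)\rceil$, so that $q$ is $p-1$ or $\lfloor p/2\rfloor$, respectively. We may assume that $H_\ell<\infty$. Let $s=\bar s(\sigma,b)$, and renumber the blocks so that $\sigma_1\ge\dots\ge\sigma_p$. With $y$ and $u$ as in~\eqref{opt}, define
\[
r\coloneqq s-\sigma_1^{-1}u,\qquad z\coloneqq\mathcal P_Y(b)-y .
\]
Then $r_i=(\sigma_i^{-1}-\sigma_1^{-1})u_i$, and hence $\|r\|\le\|s\|$. Moreover, $(s-r)^\top z=\sigma_1^{-1}u^\top z\le0$. Lemma~\ref{lem:peel} with $k=1$ gives
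\[
\|tr\|\le H_\ell^{\,q}d(y+tr)\le H_\ell^{\,q}\|tr-z\|\qquad\forall t>0.
\]
Lemma~\ref{lem:angle} now yields $\|s\|\le H_\ell^{\,q}\|s-z\|=H_\ell^{\,q}d(b)$. The remaining assertions follow from~\eqref{chain}.
\end{proof}

\begin{remark}\label{rem:strict}
For $\ell=3$, the proof of Lemma~\ref{lem:peel} also works with $\cI=(\{1\},\dots,\{p\})$. Therefore, the second bound remains valid if $H_3$ is replaced by the worst factor over the $p!$ strict orders of the blocks.
\end{remark}

\subsection{Blocks with a single row}
When every block is one equation, the exponent drops to one. The idea of replacing the weights by a sign pattern goes back to Stewart~\cite{St} and O'Leary~\cite{OL}, who treated subspaces. We apply it to tangent cones of $Y$.

\begin{theorem}\label{thm:rows}
If Assumption~\ref{ass} holds and $m_1=\dots=m_p=1$, then $W=H_2$.
\end{theorem}
\begin{proof}
By~\eqref{chain}, we may assume that $H_2<\infty$. Let $b\notin Y$ and $\bar s=\bar s(\sigma,b)$, and let $y$ and $u$ be as in~\eqref{opt}. Let $T$ be the closure of $\bigcup_{t>0}(Y-y)/t$, and put $\Phi(s)\coloneqq\dist(s,T)$. Since the sets $(Y-y)/t$ increase as $t\downarrow0$, we have
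\begin{equation}\label{tan}
\Phi(s)\le d(y+s),\qquad \Phi(s)=\lim_{t\downarrow0}\frac{d(y+ts)}{t}\qquad\forall s\in\R^m .
\end{equation}

The closed cone $O\coloneqq\{(\tau_1u_1,\dots,\tau_pu_p)\colon\tau\ge0\}$ contains $\bar s\neq0$. Every nonzero $s\in O$ satisfies $u^\top s>0$ and thus lies outside $T$. Consequently, $\Phi(s)/\|s\|$ attains a positive minimum $\lambda$ on $O\setminus\{0\}$. Let $s$ be a minimizer, let $J$ be its support, and put $I\coloneqq[p]\setminus J$.

The function $\frac12\Phi^2$ is differentiable, and its gradient at $s$ is $v\coloneqq s-\mathcal P_T(s)\in\cN_Y(y)$. The point $s$ minimizes $\Phi^2-\lambda^2\|\cdot\|^2$ over $O$. Because the blocks are scalars, every sufficiently small perturbation of $s$ supported on $J$ stays in $O$. Hence $v_J=\lambda^2s$. It follows that
\[
\lambda^2s^\top z=v^\top z\le0\qquad\text{for all }z\in Y-y\text{ with }z_I=0 .
\]
For $t>0$, the shifts in $\cS(y+ts)$ that vanish on $I$ are exactly the vectors $ts-z$ with such $z$. The last inequality shows that $ts$ is the shortest of them, that is, $ts=s^*((I,J),y+ts)$. Thus $t\|s\|\le H_2\,d(y+ts)$. Letting $t\downarrow0$ and using~\eqref{tan}, we obtain $\lambda^{-1}\le H_2$. Therefore, $\|\bar s\|\le\lambda^{-1}\Phi(\bar s)\le H_2\,d(b)$.
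\end{proof}

For subspaces, Theorem~\ref{thm:main} also yields bounds in which only the larger blocks are counted.

\begin{corollary}\label{cor}
Suppose that $\dom f=\R^n$ and that exactly $p_0$ blocks have more than one row. Then, $W\le H_2^{\,p_0+1}$ and $W\le H_3^{\lfloor p_0/2\rfloor+1}$.
\end{corollary}
\begin{proof}
The case $A=0$ is trivial. Since only $Y$ matters, we may assume that $A$ has full column rank. For each set $B$ of $n$ linearly independent rows, let $A^B$ and $b^B$ be the corresponding parts of $A$ and $b$. By~\cite{BT}, the shift $\bar s(\sigma,b)$ is the convex combination of the vectors $b-A(A^B)^{-1}b^B$ whose coefficients are proportional to $\det(A^B)^2$ times the product of the weights of the rows in $B$.

Let $\Sigma$ be the set of rows that form blocks by themselves, and group the sets $B$ according to $I\coloneqq B\cap\Sigma$. Then $\bar s(\sigma,b)$ is a convex combination of the weighted averages over the nonempty groups. Fix such a group. Give the rows of $I$ the weight $t$ and those of $\Sigma\setminus I$ the weight $1/t$, keeping the other weights. The highest power of $t$ among the coefficients is $t^{|I|}$, and it occurs exactly in this group. Hence the average over the group is the limit of these weighted shifts as $t\to\infty$.

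These are weighted shifts of the system in which $I$ and $\Sigma\setminus I$ are each merged into one block. That system has at most $p_0+2$ blocks, and its hierarchies are hierarchies of the original system. Applying Theorem~\ref{thm:main} to it proves the assertion.
\end{proof}

\subsection{Sharpness of the exponents}
In this subsection, $\dom f=\R^n$, and $\kappa\ge5$ is a parameter. We begin with two priority classes.

\begin{theorem}\label{thm:two}
For each $p\ge2$ and $\kappa\ge5$, there is a system of $p$ blocks, each with at most two rows, such that
\[
H_2\le4\kappa,\qquad W\ge(\kappa/2)^{p-1}.
\]
\end{theorem}
\begin{proof}
For $x=(\xi_1,\dots,\xi_{p-1})$, let
\[
A_1x=\xi_1,\qquad A_ix=(\xi_i-\kappa\xi_{i-1},\ \xi_i)\quad(1<i<p),\qquad A_px=\kappa\xi_{p-1}.
\]
Take $b=(1,0,\dots,0)$, so that $d(b)\le1$. The hierarchy $(\{1\},\dots,\{p\})$ gives $\xi_i=(\kappa/2)^{i-1}$. The last block is then violated by $\kappa(\kappa/2)^{p-2}$, which proves the lower bound by~\eqref{chain}.

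Next, let $b$ be arbitrary, and write $s^*((I,J),b)=b-Ax$. The vector $(Ax)_I$ is the projection of $b_I$ onto a subspace, so $\|(Ax)_I\|\le\|b\|$. Let $x'$ be obtained from $x$ by setting to zero the variables that occur in no block of $I$. Each block $i$ contains at most two variables, and their absolute values are at most $\|A_ix\|$. Hence $\|x'\|\le\sqrt2\|b\|$. Since $(Ax')_I=(Ax)_I$ and $\|A\|\le\kappa+\sqrt2$, we obtain $\|b-Ax\|\le\|b-Ax'\|\le4\kappa\|b\|$. Remark~\ref{rem:sub} completes the proof.
\end{proof}

In this system, the large violation is produced by a hierarchy with many classes. We now need an amplification that no hierarchy produces. We use the fact that a matrix-weighted average of two points need not lie on the segment between them; see Chamberlain and Leamer~\cite{CL}. Let
\[
D\coloneqq\diag(1,\sqrt2,\sqrt3),\qquad c\coloneqq(1,-3,2)^\top,\qquad G(\eta)\coloneqq(E+\eta D^2)^{-1}\quad(\eta>0).
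\]
The minimizer of $\|x-e\|^2+\eta\|Dx\|^2$ is $G(\eta)e$, and
\begin{equation}\label{phi}
\varphi(\eta)\coloneqq c^\top G(\eta)e=\frac{\eta(\eta-1)}{(1+\eta)(1+2\eta)(1+3\eta)} .
\end{equation}
This function vanishes as $\eta\to0$, at $\eta=1$, and as $\eta\to\infty$. These are the three ways in which a hierarchy can compare two blocks. However, $\varphi(2)=2/105$.

We connect $q\ge0$ copies of this pair of blocks in series. The variables are $\xi_0\in\R$ and $x_1,\dots,x_q\in\R^3$, and we abbreviate $\xi_i\coloneqq c^\top x_i$. The $2q+2$ blocks are
\begin{equation}\label{sys}
\xi_0=a_0,\qquad x_i-\kappa\xi_{i-1}e=v_i,\quad Dx_i=w_i\quad(i\in[q]),\qquad \kappa\xi_q=a'_{q+1},
\end{equation}
whose right-hand sides form $b$. We denote their weights by $\nu_0$, $\alpha_i$, $\alpha_i\eta_i$, and $\mu_{q+1}$, respectively.

\begin{lemma}\label{lem:quiet}
Suppose that $\kappa\ge5$ and $\kappa|\varphi(\eta_i)|\le1/4$ for all $i\in[q]$. Then, system~\eqref{sys} satisfies $\|\bar s(\sigma,b)\|\le150\kappa\,d(b)$ for all $b$.
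\end{lemma}
\begin{proof}
By Remark~\ref{rem:sub}, we may assume that $d(b)=\|b\|$.

First, we eliminate $x_1,\dots,x_q$ for fixed $\xi_0,\dots,\xi_q$. Put $G_i\coloneqq G(\eta_i)$, $\varphi_i\coloneqq\varphi(\eta_i)$, and
\[
g_i\coloneqq\kappa\xi_{i-1}e+v_i,\qquad h_i\coloneqq D^{-1}w_i,\qquad \widehat x_i\coloneqq G_ig_i+(E-G_i)h_i .
\]
By completing the square, the contribution of the $i$th pair to the objective of~\eqref{R} is
\begin{equation}\label{square}
\alpha_i(x_i-\widehat x_i)^\top G_i^{-1}(x_i-\widehat x_i)+\alpha_i(g_i-h_i)^\top(E-G_i)(g_i-h_i).
\end{equation}
Subject to $c^\top x_i=\xi_i$, this is minimized at
\begin{equation}\label{xi}
x_i=\widehat x_i+\frac{G_ic}{c^\top G_ic}\,\delta_i,\qquad \delta_i\coloneqq\xi_i-\kappa\varphi_i\xi_{i-1}-a_i,\qquad a_i\coloneqq c^\top\bigl(G_iv_i+(E-G_i)h_i\bigr).
\end{equation}
Up to an additive constant, the minimum of~\eqref{square} is $\nu_i\delta_i^2+\mu_i(\kappa\xi_{i-1}-a_i')^2$, where
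\[
\nu_i\coloneqq\frac{\alpha_i}{c^\top G_ic},\qquad \mu_i\coloneqq\alpha_i\,e^\top(E-G_i)e,\qquad a_i'\coloneqq\frac{e^\top(E-G_i)(h_i-v_i)}{e^\top(E-G_i)e}.
\]
The matrix $G_i$ is diagonal with diagonal entries in $(0,1)$. Hence $|a_i|\le\sqrt{14}(\|v_i\|+\|w_i\|)$ and $|a_i'|\le\|v_i\|+\|w_i\|$. The vectors $a\coloneqq(a_0,\dots,a_q)$ and $a'\coloneqq(a_1',\dots,a_{q+1}')$ therefore satisfy
\begin{equation}\label{abound}
\|a\|\le6\|b\|,\qquad\|a'\|\le2\|b\| .
\end{equation}
Moreover, $c^\top G_ic\ge9/(1+2\eta_i)$ and $e^\top(E-G_i)e\ge3\eta_i/(1+3\eta_i)$. By~\eqref{phi}, the number $\theta_i\coloneqq\nu_i\varphi_i/\mu_i$ thus satisfies $|\theta_i|\le1$.

Second, we estimate the optimal $\xi=(\xi_0,\dots,\xi_q)$. With $\delta_0\coloneqq\xi_0-a_0$, it minimizes
\[
\sum_{i=0}^q\bigl(\nu_i\delta_i^2+\mu_{i+1}(\kappa\xi_i-a'_{i+1})^2\bigr)
\]
over $\R^{q+1}$. Set $\varphi_0=\xi_{-1}=\theta_{q+1}=\delta_{q+1}=0$. Differentiation with respect to $\xi_i$ gives
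\[
\nu_i\bigl(\xi_i-\kappa\varphi_i\xi_{i-1}-a_i\bigr)+\kappa^2\mu_{i+1}\Bigl(\xi_i-\frac{a'_{i+1}+\theta_{i+1}\delta_{i+1}}{\kappa}\Bigr)=0 .
\]
Thus, $\xi_i$ is a convex combination of $\kappa\varphi_i\xi_{i-1}+a_i$ and $(a'_{i+1}+\theta_{i+1}\delta_{i+1})/\kappa$. Writing $\delta\coloneqq(\delta_0,\dots,\delta_q)$, we obtain
\[
\|\xi\|\le\tfrac14\|\xi\|+\|a\|+\tfrac15(\|a'\|+\|\delta\|),\qquad \|\delta\|\le\tfrac54\|\xi\|+\|a\| .
\]
Together with~\eqref{abound}, these inequalities yield $\|\xi\|\le16\|b\|$ and $\|\delta\|\le26\|b\|$.

Finally, the eigenvalues of $G_i$ differ by a factor of at most $3$, so $\|G_ic\|/c^\top G_ic\le3/\sqrt{14}<1$. By~\eqref{xi}, the vector $X\coloneqq(x_1,\dots,x_q)$ satisfies
\[
\|X\|\le\sqrt3\kappa\|\xi\|+\sqrt2\|b\|+\|\delta\|\le34\kappa\|b\| .
\]
Substitution into~\eqref{sys} gives
\[
\|\bar s(\sigma,b)\|\le\|b\|+\|\xi\|+(1+\sqrt3)(\|X\|+\kappa\|\xi\|)\le150\kappa\|b\| .\qedhere
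\]
\end{proof}

\begin{theorem}\label{thm:all}
For each $p\ge2$ and $\kappa\ge5$, there is a system of $p$ blocks, each with at most three rows, such that
\[
H_p\le150\kappa,\qquad W\ge(2\kappa/105)^{\lfloor p/2\rfloor}.
\]
\end{theorem}
\begin{proof}
Appending a block that consists of a zero row changes neither $W$ nor the worst factor over all hierarchies. Hence it suffices to treat $p=2q+2$, for which we use system~\eqref{sys}.

Let $\cI$ and $b$ be arbitrary, and take the sequence of weights in Lemma~\ref{lem:limit}(a). Along this sequence, each $\eta_i$ equals $1$, tends to $0$, or tends to infinity. By~\eqref{phi}, we have $\varphi(\eta_i)\to0$ for every $i$. Lemma~\ref{lem:quiet} thus applies to all sufficiently late terms, and passing to the limit gives $H_p\le150\kappa$.

For the lower bound, let $a_0=1$ and let all other right-hand sides vanish, so that $d(b)\le1$. Minimize first $|\xi_0-1|$, and then successively
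\[
\|x_i-\kappa\xi_{i-1}e\|^2+2\|Dx_i\|^2\qquad(i=1,\dots,q).
\]
These steps uniquely determine $\xi_0=1$ and $x_i=\kappa\xi_{i-1}G(2)e$. A point that violates no block by more would attain the same successive minima, so the resulting shift is undominated. Since $\xi_i=\kappa\varphi(2)\xi_{i-1}$, its last block has absolute value $\kappa(2\kappa/105)^q$. Lemma~\ref{lem:limit}(b) now gives $W\ge(2\kappa/105)^{q+1}$.
\end{proof}

Letting $\kappa\to\infty$ in Theorems~\ref{thm:two} and~\ref{thm:all} and using Theorem~\ref{thm:main}, we arrive at the answer to our question.

\begin{corollary}
Let $2\le\ell\le p$. The least $\gamma\ge0$ for which a bound $W\le C H_\ell^{\gamma}$, with $C$ depending only on $p$, holds for all systems of $p$ blocks satisfying Assumption~\ref{ass} is
\[
\gamma=p-1\quad\text{if }\ell=2,\qquad\qquad\gamma=\lfloor p/2\rfloor\quad\text{if }\ell\ge3 .
\]
In particular, $W/H_p$ always equals one for $p\le3$, and it is unbounded for each $p\ge4$.
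\end{corollary}

\begin{remark}
The constant $150$ does not depend on $p$. For $\kappa=105$, all hierarchies therefore stay within an absolute constant factor of the least violation, whereas $W\ge2^{\lfloor p/2\rfloor}$.
\end{remark}

\section{Numerical example}
The equality $W=H_3$ for three blocks compares two suprema over $b$. This section illustrates that no such comparison holds for a fixed $b$. With $D$ and $c$ as above, consider the blocks
\[
x=e,\qquad Dx=0,\qquad \kappa c^\top x=0\qquad(x\in\R^3).
\]
A hierarchy places the first block above, below, or in the same class as the second. If the third block is ignored, the corresponding optimal points are $e$, $0$, and $G(1)e$. All three satisfy $c^\top x=0$, so they remain optimal wherever the third block is placed. In contrast, the weights $(1,2,\varepsilon)$ lead to the point $G(2)e$ as $\varepsilon\downarrow0$. Table~\ref{tab} lists the violations, evaluated from these closed forms.

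\begin{table}[htbp]
\centering
\caption{Block violations for a fixed right-hand side}\label{tab}
\begin{tabular}{lcccc}
\hline
Rule & $x$ & $\|s_1\|$ & $\|s_2\|$ & $\|s_3\|$\\
\hline
Block 1 above block 2 & $(1,1,1)$ & $0$ & $2.449$ & $0$\\
Block 2 above block 1 & $(0,0,0)$ & $1.732$ & $0$ & $0$\\
Blocks 1 and 2 in one class & $(1/2,1/3,1/4)$ & $1.121$ & $0.812$ & $0$\\
Weights $(1,2,\varepsilon)$, $\varepsilon\downarrow0$ & $(1/3,1/5,1/7)$ & $1.349$ & $0.502$ & $2\kappa/105$\\
\hline
\end{tabular}
\end{table}

Every hierarchy satisfies the third block exactly, while weighted shifts violate it by an amount that is unbounded in $\kappa$. Nevertheless, Theorem~\ref{thm:main} guarantees that some hierarchy has at least as large a violation factor at another right-hand side. Theorem~\ref{thm:all} shows that this guarantee is lost once there is a fourth block.

\section{Conclusion}
We determined how far hierarchically optimal shifts control weighted shifts, and hence all undominated shifts. Hierarchies give exactly the worst violation factor when there are at most three blocks, or when every block is a single equation. In general, the optimal exponent is $p-1$ for two priority classes and $\lfloor p/2\rfloor$ for any larger number of classes.

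Some questions remain open. Our examples attain the exponents but not the constant one in Theorem~\ref{thm:main}. We also do not know whether Corollary~\ref{cor} extends to convex domains, or whether blocks with two rows suffice in Theorem~\ref{thm:all}.

\end{document}
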